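\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[text={6.5in,9.2in},centering]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\K{\mathcal{K}}
\def\FF{\mathcal{F}}
\def\R{\mathbb{R}}
\def\CF{\mathrm{CF}}
\def\aa{\mathfrak{a}}
\DeclareMathOperator{\Lk}{Lk}
\DeclareMathOperator{\Tk}{Tk}
\DeclareMathOperator{\Tor}{Tor}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{center}
\textbf{\Large Algebraic signatures of local and non-local obstructions to convexity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
A neural code is \emph{convex} if it records the intersection pattern of open convex sets in a Euclidean space. Curto et al.\ found two algebraic signatures of non-convexity, both of which detect special local obstructions. We prove a much more general necessary condition: the Stanley--Reisner ideal of a convex code must split, in prescribed ways, into ideals on which certain Tor modules attached to the canonical form vanish. Failure of this condition detects every local obstruction that has nonzero homology over a chosen field. It also detects sprockets, wire wheels, wheel frames, the sunflower codes, and two codes obtained by order-forcing. Finally, for each $\ell\geq 0$ we construct a family of codes on which the condition is equivalent to convexity, and whose non-convex members are first detected in homological degree $\ell$. No minor of these members has a local obstruction or one of the three kinds of wheel, and none is a sunflower code. We do not claim that the condition is sufficient in general.

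\medskip
\noindent\textbf{Keywords:} convex codes, neural ideal, canonical form, local obstructions, wheels, sunflowers

{\small\tableofcontents}

\section{Introduction}

Convex codes model the joint activity of neurons with convex receptive fields. The relations that a code $\C$ imposes on these fields are stored in its \emph{neural ideal} $J_\C$, and the minimal ones form the \emph{canonical form} $\CF(J_\C)$ \cite{ring}. How much non-convexity can be read from this algebra?

Curto, Gross, Jeffries, Morrison, Rosen, Shiu and Youngs \cite[Theorem 1.7]{sig} gave two \emph{algebraic signatures} of non-convex codes. One detects that a certain nerve is disconnected, and the other that it is a hollow simplex. They asked for signatures of intermediate homology. Both of their signatures are instances of \emph{local obstructions} \cite{nogo,MRC}, and some non-convex codes have no local obstruction at all \cite{LSW}. Such codes have since been recognized by separate arguments, including collapsibility \cite{CFS,JN}, sunflowers \cite{sun}, wheels \cite{wheels}, order-forcing \cite{JLY}, and oriented matroids \cite{KLR}. Wheels and order-forcing are arguments about line segments, and the lack of higher-dimensional versions is noted in \cite[Remark 3.6]{wheels} and \cite[Section 4]{JLY}.

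In this paper we give signatures that work in every homological degree and reach beyond local obstructions. Section~\ref{sec:background} fixes notation, Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} illustrates them. Sections~\ref{sec:local} and~\ref{sec:nonlocal} prove the main result, Theorem~\ref{thm:main}. Section~\ref{sec:earlier} derives earlier obstructions from it, and Section~\ref{sec:exact} constructs codes that those obstructions miss.

\subsection{Background}\label{sec:background}

\paragraph{Convex codes.}
A \emph{code} is a collection $\C\subseteq 2^{[n]}$ of \emph{codewords}, and we assume $\emptyset\in\C$. It is \emph{convex} if there are open convex sets $U_1,\dots,U_n\subseteq\R^d$, for some $d$, with
$\C=\{\{i\mid p\in U_i\}\mid p\in\R^d\}$.
We write $U_\sigma=\bigcap_{i\in\sigma}U_i$ and $U_\emptyset=\R^d$. Let $\Delta=\Delta(\C)$ be the simplicial complex generated by $\C$. We will use \emph{monotonicity} \cite[Theorem 1.3]{CGIK}: if $\C$ is convex and $\C\subseteq\C'\subseteq\Delta(\C)$, then $\C'$ is convex.

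The \emph{trunk} of $\rho\subseteq[n]$ is $\Tk(\rho)=\{c\in\C\mid\rho\subseteq c\}$. Given nonempty sets $\alpha_1,\dots,\alpha_{n'}\subseteq[n]$, put $f(c)=\{k\mid\alpha_k\subseteq c\}$. The code $f(\C)$ is called a \emph{minor} of $\C$. This is the order introduced in \cite{morph}, written for codes containing $\emptyset$. Minors of convex codes are convex, since they are realized by the sets $U_{\alpha_k}$.

\paragraph{Links and local obstructions.}
For a complex $\Gamma$ and disjoint sets $\rho,\tau$, write
\[
\Lk_\rho(\Gamma|_{\rho\cup\tau})=\{\omega\subseteq\tau\mid\rho\cup\omega\in\Gamma\},
\]
and write $\Lk_\rho(\Gamma)$ when $\tau=[n]\setminus\rho$. A \emph{local obstruction} is a pair $(\sigma,\tau)$ of disjoint nonempty sets such that every codeword containing $\sigma$ meets $\tau$, $\sigma\cup\{i\}\in\Delta$ for all $i\in\tau$, and $\Lk_\sigma(\Delta|_{\sigma\cup\tau})$ is not contractible. Convex codes have none, by the Nerve Lemma \cite[Corollary 4G.3]{Hatcher}.

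Fix a field $\Bbbk$, over which all cohomology is taken. The void complex has no cohomology, while $\widetilde H^{-1}(\{\emptyset\})=\Bbbk$. For $0\le\ell\le\infty$, a complex is \emph{$\ell$-acyclic} if it has a vertex and $\widetilde H^q=0$ for all $q\le\ell$. A set of codewords is ordered by inclusion, and its topology is that of its order complex. We need the \emph{homological nerve theorem} \cite{Meshulam}: if a finite complex is a finite union of subcomplexes whose nonempty intersections are all $\ell$-acyclic, then it has the same reduced cohomology as the nerve in degrees $\le\ell$.

\paragraph{Algebra of neural codes.}
A \emph{pseudo-monomial} is a polynomial $x_\sigma\prod_{i\in\tau}(1-x_i)\in\mathbb F_2[x_1,\dots,x_n]$, where $x_\sigma=\prod_{i\in\sigma}x_i$ and $\sigma\cap\tau=\emptyset$. It is of \emph{Type 2} if $\sigma,\tau\ne\emptyset$. A pseudo-monomial lies in $J_\C$ exactly when it vanishes on $\C$, and those that are minimal under divisibility form $\CF(J_\C)$ \cite{ring}. As in \cite{sig}, $\CF^1(J_\C)$ denotes the monomials in the canonical form and $\CF^2(J_\C)$ its Type 2 elements.

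Let $S=\Bbbk[x_1,\dots,x_n]$, and let $I_\Gamma\subseteq S$ be the Stanley--Reisner ideal of a complex $\Gamma$. It equals $S$ if $\Gamma$ is void. The ideal $I_\Delta$ is generated by $\CF^1(J_\C)$. A squarefree monomial ideal $\aa$ \emph{vanishes at} a codeword $c$ if none of its generators $x_\alpha$ has $\alpha\subseteq c$. Let $N(\aa)$ be the Stanley--Reisner ideal of the complex generated by the codewords at which $\aa$ vanishes.

\subsection{Summary of main results}\label{sec:main}

Our signatures have two ingredients. The first is a Tor module attached to a pseudo-monomial.

\begin{definition}
Let $\varphi=x_\sigma\prod_{i\in\tau}(1-x_i)$ be of Type 2, and let $P\subseteq S$ be a squarefree monomial ideal. Define $H^q(\varphi;P)$ to be the part of
\[
\Tor^S_{|\tau|-q-1}\bigl(S/(P:x_\sigma),\;S/\langle x_i\mid i\in\tau\rangle\bigr)
\]
that has degree exactly one in each $x_i$ with $i\in\tau$. An inclusion $P\subseteq P'$ induces a map $H^q(\varphi;P)\to H^q(\varphi;P')$. We call $P$ \emph{$\ell$-unobstructed} if $H^q(\varphi;P)=0$ for all $\varphi\in\CF^2(J_\C)$ and all $q\le\ell$.
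\end{definition}

The second ingredient uses only relations with $|\tau|\le1$. On their own these relations describe intersection-complete codes, which are convex \cite[Theorem 1.9]{sig}.

\begin{definition}
A \emph{hub} with \emph{center} $\sigma\in\Delta$ is a nonempty list $(\aa_1,\dots,\aa_r)$ of nonzero ideals of $S$, each generated by divisors of $x_\sigma$, such that
\[
x_{\alpha_1\cup\dots\cup\alpha_r}(1-x_i)\in J_\C
\]
for all choices of generators $x_{\alpha_j}\in\aa_j$ and all $i\in\sigma\setminus\bigcup_j\alpha_j$. Equivalently, every codeword at which no $\aa_j$ vanishes contains $\sigma$.

A \emph{separating system} is a concatenation of hubs such that the union $\nu$ of their centers satisfies $x_\nu\in J_\C$. The one-term list $(0)$ also counts as a separating system.
\end{definition}

For example, $(\langle x_\sigma\rangle)$ is a hub for each $\sigma\in\Delta$. So $(\langle x_\sigma\rangle,\langle x_\rho\rangle)$ is a separating system whenever $\sigma,\rho\in\Delta$ and $\sigma\cup\rho\notin\Delta$.

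\begin{definition}
An \emph{$\ell$-splitting} of a separating system $(\aa_1,\dots,\aa_r)$ is a decomposition
\[
I_\Delta=P_1\cap\dots\cap P_r
\]
into $\ell$-unobstructed squarefree monomial ideals with $P_j\supseteq\aa_j$. We allow $P_j=S$. A \emph{splitting} is an $\infty$-splitting. Let $s(\C)$ be the least integer $\ell\ge0$ for which some separating system has no $\ell$-splitting, and let $s(\C)=\infty$ if there is no such integer.
\end{definition}

\begin{theorem}\label{thm:main}
Each of the following signatures implies that $\C$ is not convex.
\begin{center}\small
\begin{tabular}{lp{4.3in}cl}
& Algebraic signature of $J_\C$ & & Property of $\C$\\ \toprule
(i) & $H^q(\varphi;I_\Delta)\ne0$ for some $\varphi\in\CF^2(J_\C)$ and $q\ge0$ & $\Rightarrow$ & non-convex\\ \midrule
(ii) & for some separating system $(\aa_1,\dots,\aa_r)$, some $\varphi\in J_\C$ of Type 2, and some $q\geq0$, the map
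\newline $H^q(\varphi;N(\aa_1))\to H^q(\varphi;I_\Delta:\aa_2\cdots\aa_r)$ is nonzero & $\Rightarrow$ & non-convex\\ \midrule
(iii) & some separating system has no splitting; that is, $s(\C)<\infty$ & $\Rightarrow$ & non-convex\\ \bottomrule
\end{tabular}
\end{center}
Moreover (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii), and (i) or (ii) in degree $q$ gives $s(\C)\le q$. Signature (i) holds if and only if $\C$ has a local obstruction whose link has nonzero reduced homology over $\Bbbk$.
\end{theorem}

The two signatures of \cite[Theorem 1.7]{sig} are special cases of (i), with $q=0$ and $q=|\tau|-2$. Signature (i) thus answers the question about intermediate homology. The main advance lies in (ii) and (iii), which apply to codes without local obstructions.

\begin{theorem}\label{thm:earlier}
\begin{enumerate}
\item[(a)] If $\D$ is a minor of $\C$, then $s(\C)\le s(\D)$.
\item[(b)] If $\C$ has a sprocket, a wire wheel, or a wheel frame \cite{wheels}, then $s(\C)=0$.
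\item[(c)] For $m\geq2$, the sunflower code $\C_m$ of \cite{sun} satisfies signature (ii) with $q=m-2$.
\item[(d)] The order-forcing codes $\mathcal R$ and $\mathcal T$ of \cite{JLY} have $s(\mathcal R)=s(\mathcal T)=0$.
\end{enumerate}
\end{theorem}

We call the three structures in (b) \emph{combinatorial wheels}. The last theorem shows that the signatures go beyond this list and that every degree is needed. Let $m\geq2$, and let $\FF_1,\FF_2$ be disjoint nonempty families of $m$-element subsets of a finite set $V$. Call the pair \emph{colorable} if there is a partition $V=V_1\sqcup V_2$ such that, for $j=1,2$, no member of $\FF_j$ lies inside $V_j$. Section~\ref{sec:exact} attaches an explicit code $\K$ to each pair.

\begin{theorem}\label{thm:exact}
The code $\K$ is convex if and only if $s(\K)=\infty$, and this holds if and only if the pair is colorable. Non-colorable pairs exist for every $m\ge2$, and for them:
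\begin{enumerate}
\item[(a)] $s(\K)=m-2$.
\item[(b)] In every minor of $\K$, the code $\Tk(\rho)\cup\{\emptyset\}$ is convex for each nonempty face $\rho$. In particular, no minor has a local obstruction.
\item[(c)] No minor of $\K$ has a combinatorial wheel or is a sunflower code. If $m\ge3$, no minor is $\mathcal R$ or $\mathcal T$.
\end{enumerate}
\end{theorem}

By (b), these codes also pass every test in \cite{CFS,JN} on the links of missing faces. Conversely, our signatures are homological, and we do not claim that they recover the collapsibility criteria of \cite{CFS,JN} or the non-representability arguments of \cite{KLR}.

\paragraph{Sources of the ideas.}
Signature (i) rests on Hochster's formula, which was applied to codes in \cite{MRC}. The point here is that the elements of $\CF^2(J_\C)$ suffice. The closest precedent for splittings is the theorem of Jeffs and Novik \cite[Theorem 5.1]{JN}, which cuts a single convex union along a hyperplane between two disjoint regions. A separating hyperplane is also used in \cite[Proposition 3.7]{JLY}. We cut the whole realization at once, and we separate convex hulls supplied by hubs. This relies on Lemma~\ref{lem:hub}, whose proof adapts Jeffs' supporting-halfspace arguments for sunflowers \cite{sun,embed}. The lemma extends the three-set statements in \cite[Lemma 3.2]{LSW} and \cite[Lemma 4.2]{Liu}.

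\subsection{Examples illustrating main results}\label{sec:examples}

\begin{example}[signature (i)]
Let $\Delta$ have facets $123,134,145,125$, and let $\C=\Delta\setminus\{\{1\}\}$. The canonical form consists of $x_2x_4$, $x_3x_5$ and $\varphi=x_1\prod_{i=2}^5(1-x_i)$. The relevant link is a $4$-cycle, so neither signature of \cite{sig} applies. The Koszul syzygy between $x_2x_4$ and $x_3x_5$ gives $H^1(\varphi;I_\Delta)\neq0$.

The code $\{\emptyset,123,124,134,234\}$ appears in \cite[Example 2.6]{sig} because the links attached to its canonical form are all contractible. For $\varphi=x_1(1-x_2)(1-x_3)$, however, the generator $x_2x_3x_4$ of $I_\Delta:x_1$ gives $H^0(\varphi;I_\Delta)\ne0$.
\end{example}

\begin{example}[signature (ii)]
Take neurons $t,z,w_i,p_i$ with $i\in\mathbb Z/4$. Let $\Delta$ have facets
\[
tzw_iw_{i+1},\qquad tp_iw_iw_{i+1},\qquad \sigma=zp_1p_2p_3p_4 .
\]
Obtain $\C$ from $\Delta$ by removing $\{t\}$, the faces $\{t,p_i\}$, and the proper subsets of $\sigma$ that contain $z$ and some $p_i$. Every removed face has a contractible link, so signature (i) fails.

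The ideals $\aa_1=\langle x_z\rangle$ and $\aa_2=\langle x_{p_1},\dots,x_{p_4}\rangle$ form a hub with center $\sigma$. Adding $\aa_3=\langle x_t\rangle$ gives a separating system. Let $\varphi=x_t(1-x_z)\prod_i(1-x_{w_i})$. In the complexes of both $N(\aa_1)$ and $I_\Delta:\aa_2\aa_3$, the link of $t$ restricted to $z$ and the $w_i$ is the $4$-cycle on the $w_i$. By Lemma~\ref{lem:tor}, signature (ii) holds with $q=1$, so $\C$ is not convex.
\end{example}

\section{Detecting local obstructions}\label{sec:local}

We begin by translating the Tor modules into links. This is the Koszul computation behind Hochster's formula \cite[Chapter 1]{MS}.

\begin{lemma}\label{lem:tor}
Let $\varphi=x_\sigma\prod_{i\in\tau}(1-x_i)$ be of Type 2. There is an isomorphism, natural in $\Gamma$,
\[
H^q(\varphi;I_\Gamma)\cong\bigoplus_\mu\widetilde H^q\bigl(\Lk_{\rho}(\Gamma|_{\rho\cup\tau})\bigr),
\qquad \rho=\sigma\cup\supp\mu,
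\]
where $\mu$ runs over the monomials in the variables outside $\tau$.
\end{lemma}

\begin{proof}
Compute Tor using the Koszul complex on $(x_i)_{i\in\tau}$, with coefficients in $S/(I_\Gamma:x_\sigma)$. Its strand of multidegree $x_\tau\mu$ has a basis of elements $e_{\tau\setminus\omega}\otimes x_\omega\mu$. There is one for each $\omega\subseteq\tau$ with $x_\sigma x_\omega\mu\notin I_\Gamma$, that is, for each face $\omega$ of the link. This element has homological degree $|\tau|-\dim\omega-1$. After changing the signs of basis elements, independently of $\Gamma$, the differential is the simplicial coboundary.
\end{proof}

For a subcomplex $\Gamma\subseteq\Delta$, write $\Tk_\Gamma(\rho)=\Tk(\rho)\cap\Gamma$.

\begin{lemma}\label{lem:equiv}
For a subcomplex $\Gamma\subseteq\Delta$ and $0\le\ell\le\infty$, the following are equivalent:
\begin{enumerate}
\item[(1)] $I_\Gamma$ is $\ell$-unobstructed.
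\item[(2)] $H^q(\varphi;I_\Gamma)=0$ for every Type 2 pseudo-monomial $\varphi\in J_\C$ and every $q\le\ell$.
\item[(3)] $\Lk_\rho(\Gamma)$ is $\ell$-acyclic for every $\rho\in\Gamma\setminus\C$.
\item[(4)] $\Tk_\Gamma(\rho)$ is $\ell$-acyclic for every $\rho\in\Gamma$.
\end{enumerate}
In particular, these conditions imply that $\Gamma$ is generated by codewords.
\end{lemma}

\begin{proof}
We first make an observation. Suppose that $\rho\in\Gamma$, that $\tau$ is disjoint from $\rho$, and that every codeword containing $\rho$ meets $\tau$. The least element of a chain in $\Tk_\Gamma(\rho)$ contains some $i\in\tau$. Hence the order complexes of the posets $\Tk_\Gamma(\rho\cup\{i\})$, $i\in\tau$, cover that of $\Tk_\Gamma(\rho)$. Their intersections are the order complexes of the posets $\Tk_\Gamma(\rho\cup\omega)$, and these are empty when $\rho\cup\omega\notin\Gamma$. If (4) holds for all faces strictly containing $\rho$, the homological nerve theorem gives
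\begin{equation}\label{eq:nerve}
\widetilde H^q(\Tk_\Gamma(\rho))\cong\widetilde H^q\bigl(\Lk_\rho(\Gamma|_{\rho\cup\tau})\bigr)\qquad(q\le\ell).
\end{equation}

For $\rho\in\Gamma\setminus\C$, put $\chi_\rho=x_\rho\prod_{i\notin\rho}(1-x_i)\in J_\C$. This is of Type 2, because $\emptyset$ and the facets of $\Delta$ are codewords.

(1) $\Rightarrow$ (4) and (3) $\Rightarrow$ (4). Use downward induction on $|\rho|$. If $\rho\in\C$, then $\Tk_\Gamma(\rho)$ has a least element and is contractible. Suppose that $\rho\notin\C$. Under (3), apply \eqref{eq:nerve} with $\tau=[n]\setminus\rho$. Under (1), choose an element $x_\sigma\prod_{i\in\tau}(1-x_i)$ of $\CF(J_\C)$ dividing $\chi_\rho$. Then $\sigma\subseteq\rho$ and $\tau\cap\rho=\emptyset$. We have $\sigma\neq\emptyset$ since $\emptyset\in\C$, and $\tau\neq\emptyset$ since $\rho\in\Delta$. Now apply Lemma~\ref{lem:tor} and \eqref{eq:nerve}.

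(4) $\Rightarrow$ (2). In Lemma~\ref{lem:tor}, the summands with $\rho\notin\Gamma$ are zero, and the others vanish by \eqref{eq:nerve}.

Finally, (2) $\Rightarrow$ (1) is immediate, and (2) $\Rightarrow$ (3) follows by taking $\varphi=\chi_\rho$.
\end{proof}

\begin{proposition}\label{prop:local}
Signature (i) holds if and only if $\C$ has a local obstruction whose link has nonzero reduced homology over $\Bbbk$.
\end{proposition}

\begin{proof}
Let $\varphi=x_\sigma\prod_{i\in\tau}(1-x_i)\in\CF^2(J_\C)$, and suppose that $H^q(\varphi;I_\Delta)\ne0$ for some $q\ge-1$. By Lemma~\ref{lem:tor}, there is a face $\rho\supseteq\sigma$, disjoint from $\tau$, such that $\Lk_\rho(\Delta|_{\rho\cup\tau})$ has cohomology in degree $q$. Let $\tau'$ be the vertex set of this link. Every codeword containing $\rho$ meets $\tau$, and hence meets $\tau'$. So $\tau'\neq\emptyset$, $q\ge0$, and $(\rho,\tau')$ is a local obstruction with the same link.

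Conversely, a local obstruction with nonzero homology violates Lemma~\ref{lem:equiv}(2) for $\Gamma=\Delta$ and $\ell=\infty$. Thus (1) fails, and we have just seen that it fails in a degree $q\ge0$.
\end{proof}

\section{Detecting non-local obstructions}\label{sec:nonlocal}

\subsection{Hubs and halfspaces}

Taking convex hulls does not usually commute with intersection. The next lemma says that it does for the sets in a hub.

\begin{lemma}\label{lem:hub}
Let $Z\subseteq\R^d$ be nonempty, open and convex. For $j=1,\dots,r$, let $Y_j$ be a nonempty union of open convex sets, each of which contains $Z$. If $\bigcap_jY_j=Z$, then $\bigcap_j\conv(Y_j)=Z$.
\end{lemma}

\begin{proof}
The set $Y=\bigcap_j\conv(Y_j)$ is open and convex, and it contains $Z$. Suppose that $Y\neq Z$. Since $Y$ is connected, it contains a boundary point $b_0$ of $Z$. Choose $\varepsilon>0$ so that the open ball of radius $2\varepsilon$ about $b_0$ lies in $Y$. Choose $z\in Z$ with $|z-b_0|<\varepsilon$, and let $b$ be a point of $\R^d\setminus Z$ nearest to $z$. Then $|b-z|<\varepsilon$, so $b\in Y$. Also, $Z$ contains the open ball $B$ with center $z$ and radius $|b-z|$.

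Since $b\notin Z$, there is a $j$ with $b\notin Y_j$. Each of the convex sets making up $Y_j$ therefore lies in an open halfspace with $b$ on its boundary. That halfspace contains $B$, so it must be
\[
H=\{p\mid\langle p-b,\,z-b\rangle>0\}.
\]
Hence $\conv(Y_j)\subseteq H$. This contradicts $b\in Y$.
\end{proof}

We also need a standard form of the separation theorem.

\begin{lemma}\label{lem:sep}
Let $Y_1,\dots,Y_r\subseteq\R^d$ be open convex sets with empty intersection. There are open convex sets $W_1,\dots,W_r$, possibly empty, such that $W_j\cap Y_j=\emptyset$ for all $j$ and $\bigcup_jW_j$ is dense in $\R^d$.
\end{lemma}

\begin{proof}
If some $Y_j$ is empty, take $W_j=\R^d$ and let the other sets be empty. Otherwise $Y_1\times\dots\times Y_r$ is a nonempty open convex set that misses the diagonal of $(\R^d)^r$. So some linear functional $(\lambda_1,\dots,\lambda_r)$ vanishes on the diagonal and is positive on this product. Thus $\sum_j\lambda_j=0$, and the numbers $h_j=\inf_{Y_j}\lambda_j$ are finite with $\sum_jh_j\ge0$.

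Put $W_j=\{p\mid\lambda_j(p)<h_j\}$. If $p$ lies in no $W_j$, then $0=\sum_j\lambda_j(p)\ge\sum_jh_j\ge0$, and so $\lambda_j(p)=h_j$ for every $j$. Some $\lambda_j$ is nonzero, so all such points lie in one hyperplane.
\end{proof}

\subsection{The splitting theorem}

In terms of complexes, an $\ell$-splitting is a cover $\Delta=\Gamma_1\cup\dots\cup\Gamma_r$ with $P_j=I_{\Gamma_j}$. Each $\Gamma_j$ satisfies the conditions of Lemma~\ref{lem:equiv} and has no face $\alpha$ with $x_\alpha\in\aa_j$. We use this description from now on.

\begin{theorem}\label{thm:split}
If $\C$ is convex, then every separating system has a splitting $\Gamma_1,\dots,\Gamma_r$. It can be chosen so that $\C\cap\Gamma_j$ is a convex code whenever $\Gamma_j$ is not void.
\end{theorem}

\begin{proof}
Fix a convex realization, and let $Y_j$ be the union of the sets $U_\alpha$ over the minimal generators $x_\alpha$ of $\aa_j$. Consider one hub of the system, with center $\sigma$. Each of its sets $U_\alpha$ contains $U_\sigma\ne\emptyset$. A point lying in all of its $Y_j$ has a codeword at which none of its ideals vanishes, so the point lies in $U_\sigma$. By Lemma~\ref{lem:hub}, the sets $\conv(Y_j)$ of this hub intersect in $U_\sigma$. Intersecting over all hubs gives
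\[
\bigcap_{j=1}^r\conv(Y_j)=U_\nu=\emptyset,
\]
where $\nu$ is the union of the centers. For the system $(0)$ the intersection is empty as well.

Apply Lemma~\ref{lem:sep} to the sets $\conv(Y_j)$, and put $\Gamma_j=\{\alpha\mid U_\alpha\cap W_j\ne\emptyset\}$. Each nonempty $U_\alpha$ is open and so meets some $W_j$. Hence the $\Gamma_j$ cover $\Delta$. Since $W_j$ misses $Y_j$, we have $\aa_j\subseteq I_{\Gamma_j}$.

Let $\rho\in\Gamma_j\setminus\C$. The nonempty convex set $U_\rho\cap W_j$ is the union of the open convex sets $U_{\rho\cup\{i\}}\cap W_j$ with $i\notin\rho$. Their nerve is $\Lk_\rho(\Gamma_j)$, which is therefore contractible. This verifies Lemma~\ref{lem:equiv}(3) with $\ell=\infty$.

Finally, if $\Gamma_j$ is not void, the sets $U_i\cap W_j$ realize a subcode of $\C$ with complex $\Gamma_j$. By monotonicity, $\C\cap\Gamma_j$ is convex.
\end{proof}

The last assertion means that any other necessary condition for convexity can also be imposed on the pieces.

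\begin{proof}[Proof of Theorem~\ref{thm:main}]
Signature (iii) implies non-convexity by Theorem~\ref{thm:split}. Signature (i) is an instance of (ii) for the system $(0)$, where the map is the identity.

Consider (ii), and put $Q=I_\Delta:\aa_2\cdots\aa_r$. The complex of $Q$ is generated by the facets of $\Delta$ at which none of $\aa_2,\dots,\aa_r$ vanishes. The ideal $\aa_1$ vanishes at each such facet, since otherwise the facet would contain all the centers. Thus $N(\aa_1)\subseteq Q$, and the map in (ii) is defined.

Suppose that the system has a $q$-splitting $P_1,\dots,P_r$. By Lemma~\ref{lem:equiv}, the complex of $P_1$ is generated by codewords. The ideal $\aa_1$ vanishes at these codewords, so $N(\aa_1)\subseteq P_1$. Also $P_1\aa_2\cdots\aa_r\subseteq\bigcap_jP_j=I_\Delta$, so $P_1\subseteq Q$. The map therefore factors through $H^q(\varphi;P_1)$, which is zero by Lemma~\ref{lem:equiv}(2). Hence (ii) gives $s(\C)\le q$. The remaining assertion is Proposition~\ref{prop:local}.
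\end{proof}

\section{Recovering earlier obstructions}\label{sec:earlier}

This section proves the four parts of Theorem~\ref{thm:earlier}.

\paragraph{Proof of (a): minors.}
The corresponding fact for local obstructions appears in \cite{thesis}. Let $\D=f(\C)$, and put $\alpha(\beta)=\bigcup_{k\in\beta}\alpha_k$. Then $\beta\subseteq f(c)$ if and only if $\alpha(\beta)\subseteq c$. The \emph{pullback} of an ideal is obtained by replacing each generator $x_\beta$ by $x_{\alpha(\beta)}$. It vanishes at $c$ exactly when the original ideal vanishes at $f(c)$. So a hub with center $\sigma$ pulls back to a hub with center $\alpha(\sigma)$, and separating systems pull back to separating systems. Part (a) now follows from the next lemma.

\begin{lemma}\label{lem:pull}
If the pullback of a separating system of $\D$ has an $\ell$-splitting, then so does the system itself.
\end{lemma}

\begin{proof}
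Let $\Gamma_1,\dots,\Gamma_r$ be an $\ell$-splitting of the pullback, and let $\Gamma_j'$ be the complex generated by $f(\C\cap\Gamma_j)$. These complexes cover $\Delta(\D)$. Since $\Gamma_j$ is generated by codewords, $\beta\in\Gamma'_j$ if and only if $\alpha(\beta)\in\Gamma_j$. In particular, $\aa_j\subseteq I_{\Gamma'_j}$.

Let $\rho\in\Gamma'_j\setminus\D$. Every $c\in\Tk_{\Gamma_j}(\alpha(\rho))$ has $f(c)\supsetneq\rho$. So the order complex of this poset is covered by those of $\Tk_{\Gamma_j}(\alpha(\rho\cup\{k\}))$, $k\notin\rho$. The nerve of this cover is $\Lk_\rho(\Gamma'_j)$. The union and all nonempty intersections are $\ell$-acyclic by Lemma~\ref{lem:equiv}(4). Hence the nerve is $\ell$-acyclic, which is condition (3) for $\Gamma'_j$.
\end{proof}

\paragraph{Proof of (b): wheels.}
All three kinds of wheel reduce to one statement.

\begin{lemma}\label{lem:wheel}
Let $(\aa_1,\aa_2)$ be a hub with center $\sigma$, and let $\tau\in\Delta$ satisfy $\sigma\cup\tau\notin\Delta$. Let $E$ be the poset of codewords in $\Tk(\tau)$ at which $\aa_1$ vanishes. Suppose that $c,c'$ lie in different components of $E$, and that $\aa_2$ vanishes at neither. Then $(\aa_1,\aa_2,\langle x_\tau\rangle)$ has no $0$-splitting.
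\end{lemma}

\begin{proof}
In a $0$-splitting, $c$ and $c'$ lie in neither $\Gamma_2$ nor $\Gamma_3$. So they lie in $\Tk_{\Gamma_1}(\tau)$, which is contained in $E$. But this poset is connected by Lemma~\ref{lem:equiv}(4).
\end{proof}

We now recall the conditions that we need from \cite[Definitions 4.4, 4.8 and 4.14]{wheels}. Each kind of wheel involves faces $\sigma_1,\sigma_3,\tau$ with $\sigma_1\cup\tau$ and $\sigma_3\cup\tau$ in $\Delta$. We take $\aa_2=\langle x_{\sigma_1},x_{\sigma_3}\rangle$ and choose codewords $c\supseteq\sigma_1\cup\tau$ and $c'\supseteq\sigma_3\cup\tau$. Once $\aa_1$ is chosen as in the lemma, $c$ and $c'$ lie in $E$, since neither contains $\sigma\cup\tau$.

Sprockets and wire wheels have a further face $\sigma_2$. The set $\sigma=\sigma_1\cup\sigma_2\cup\sigma_3$ satisfies $\sigma\in\Delta$, $\sigma\cup\tau\notin\Delta$, and $\Tk(\sigma_i\cup\sigma_j)=\Tk(\sigma)$ for $i\ne j$. So $\aa_1=\langle x_{\sigma_2}\rangle$ and $\aa_2$ form a hub.

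In a \emph{sprocket} there are sets $\rho_1,\rho_3$ with $\Tk(\sigma_j\cup\tau)\subseteq\Tk(\rho_j)$ for $j=1,3$, and with
\[
\Tk(\tau)\subseteq\Tk(\rho_1)\cup\Tk(\rho_3),\qquad\Tk(\rho_1\cup\rho_3\cup\tau)\subseteq\Tk(\sigma_2).
\]
Each element of $E$ thus contains exactly one of $\rho_1,\rho_3$, and comparable elements contain the same one. This separates $c$ from $c'$.

In a \emph{wire wheel}, $\tau\notin\C$ and $\Lk_\tau(\Delta)$ is a tree. Each $\sigma_j\setminus\tau$ is a single vertex $v_j$ of the tree, and $v_2$ lies on the path from $v_1$ to $v_3$. The elements of $E$ give nonempty faces of the tree that avoid $v_2$. Again $c$ and $c'$ are separated.

In a \emph{wheel frame}, $\sigma_1$ and $\sigma_3$ are disjoint, $\sigma=\sigma_1\cup\sigma_3\in\Delta$, and $\sigma\cup\tau\notin\Delta$. Every codeword containing $\tau$ meets $\sigma$. Moreover, if $i\in\sigma_1$, $j\in\sigma_3$ and $\tau\cup\{i,j\}\in\Delta$, then $\Tk(\sigma_1\cup\{j\})=\Tk(\sigma_3\cup\{i\})=\Tk(\sigma)$. Let $\aa_1$ be generated by the products $x_ix_j$ over these pairs. Each element of $E$ meets exactly one of $\sigma_1,\sigma_3$, which separates $c$ from $c'$. If $\aa_1\ne0$, then $(\aa_1,\aa_2)$ is a hub and the lemma applies. If $\aa_1=0$, then $\Tk(\tau)=E$ is disconnected, and the system $(0)$ has no $0$-splitting. \qed

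\paragraph{Proof of (c): sunflowers.}
The code $\C_m$ has neurons $1,\dots,2m+2$. Write $t=m+1$ and $p_i=m+1+i$ for $1\le i\le m+1$. Its codewords are:
\begin{itemize}
\item $\emptyset$, the singletons $\{p_i\}$, and $\sigma=\{p_1,\dots,p_{m+1}\}$;
\item $\beta\cup\{t\}$ for $\emptyset\neq\beta\subsetneq[m]$;
\item $([m]\setminus\{i\})\cup\{t,p_i\}$ for $i\in[m]$, and $[m]\cup\{t,p_{m+1}\}$.
\end{itemize}
The ideals $\aa_1=\langle x_{p_{m+1}}\rangle$ and $\aa_2=\langle x_{p_1},\dots,x_{p_m}\rangle$ form a hub with center $\sigma$. Adding $\aa_3=\langle x_t\rangle$ gives a separating system. Let $\varphi=x_t\prod_{i\in[m]}(1-x_i)\in J_{\C_m}$. In the complexes of both $N(\aa_1)$ and $I_\Delta:\aa_2\aa_3$, the link of $t$ restricted to $[m]$ is the boundary of the simplex on $[m]$. By Lemma~\ref{lem:tor}, the map in (ii) is nonzero for $q=m-2$. \qed

\paragraph{Proof of (d): order-forcing.}
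The codes of \cite[Propositions 3.6 and 3.7]{JLY} are
\begin{align*}
\mathcal R=\{&12ab,13ace,14ch,23bdg,24dj,35ef,36fg,46hi,45ij,\\
&1a,1c,2b,2d,3e,3f,3g,4h,4i,4j,5,6,\emptyset\},\\
\mathcal T=\{&14a,15ab,16bg,25c,24cd,26dgh,34e,35ef,36fh,1a,1b,2c,2d,3e,3f,6g,6h,4,5,\emptyset\}.
\end{align*}
We name each facet by its two digits. By Lemma~\ref{lem:equiv}(4), if a trunk is a path, then each piece of a $0$-splitting meets it in a subpath or not at all.

In $\mathcal R$, the trunks of $1,2,3,4$ are paths whose facets occur in the orders
\[
(12,13,14),\quad(12,23,24),\quad(13,35,36,23),\quad(14,46,45,24).
\]
In a $0$-splitting of $(\langle x_5\rangle,\langle x_6\rangle)$, the facets $36,46$ lie only in $\Gamma_1$, and $35,45$ lie only in $\Gamma_2$. The third path gives $13\notin\Gamma_1$ and $23\notin\Gamma_2$. The fourth gives $14\notin\Gamma_2$ and $24\notin\Gamma_1$, so $14\in\Gamma_1$ and $24\in\Gamma_2$. The first two paths now exclude $12$ from both pieces, a contradiction.

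In $\mathcal T$, the trunks of $1,3,6,2$ are paths with orders
\[
(14,15,16),\quad(34,35,36),\quad(16,26,36),\quad(25,24,26).
\]
In a $0$-splitting of $(\langle x_4\rangle,\langle x_5\rangle)$, the first two paths exclude $16$ and $36$ from $\Gamma_2$. So both lie in $\Gamma_1$, and hence so does $26$. Since $25\in\Gamma_1$, we get $24\in\Gamma_1$, a contradiction. \qed

\section{Codes on which the signature is exact}\label{sec:exact}

We now prove Theorem~\ref{thm:exact}. The construction links many copies of the simplex-shaped trunk of $t$ in $\C_m$. The coloring condition is modeled on the theory of sign-central matrices \cite{AB}.

Let $\FF=\FF_1\cup\FF_2$. Take neurons $a_1,a_2$, and for each $F\in\FF$ take a neuron $t_F$ and a set of neurons $W_F=\{w_{F,u}\mid u\in F\}$. Let $\Delta$ be the complex generated by the sets
\begin{align*}
M_v&=\{t_F\mid v\in F\}\cup\{w_{F,u}\mid v\in F,\ u\neq v\}&&(v\in V),\\
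Z_F&=\{t_F,a_j\}\cup W_F&&(F\in\FF_j).
\end{align*}
The code $\K$ consists of the faces $c\in\Delta$ that satisfy, for all $j$ and all $F\in\FF_j$:
\begin{enumerate}
\item[(K1)] if $t_F\in c$, then $c$ meets $W_F$;
\item[(K2)] if $\{t_F\}\cup W_F\subseteq c$, then $a_j\in c$.
\end{enumerate}
Each $M_v$ and $Z_F$ is a codeword, so $\Delta(\K)=\Delta$. Note that $\{a_1,a_2\}\notin\Delta$. Put $\K^+=\K\cup\{\{a_1,a_2\}\}$.

\begin{lemma}\label{lem:real}
At least one of $\K$ and $\K^+$ is convex. If the pair is colorable, then $\K$ is convex.
\end{lemma}

\begin{proof}
For $G\subseteq V$, let $B_G\subseteq\R^V$ be the convex hull of the unit vectors $e_v$, $v\in G$. For each $F\in\FF$, choose a point $q_F$ in the relative interior of $B_F$. Assign compact convex sets to the neurons:
\[
t_F\mapsto B_F,\qquad w_{F,u}\mapsto\conv(\{q_F\}\cup B_{F\setminus\{u\}}),\qquad a_j\mapsto A_j=\conv\{q_F\mid F\in\FF_j\}.
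\]
A point $p\in B_F$ lies in the set of $w_{F,u}$ exactly when $u$ minimizes the ratio $p_v/(q_F)_v$ over $v\in F$. So the sets of the neurons in $W_F$ have union $B_F$ and intersection $\{q_F\}$.

To find the nerve, consider a point of $B_V$ with support $G$, and the neurons whose sets contain it.
\begin{itemize}
\item If $|G|<m$, these neurons belong to $M_v$ for any $v\in G$.
\item If $G\in\FF$, they belong to $Z_G$. Here we use that the members of $\FF$ have equal size and that $\FF_1\cap\FF_2=\emptyset$.
\item In all other cases, they belong to $\{a_1,a_2\}$.
\end{itemize}
The set $M_v$ occurs at $e_v$, and $Z_F$ occurs at $q_F$. So the nerve is $\Delta$ if $A_1\cap A_2=\emptyset$, and it is $\Delta(\K^+)$ otherwise.

By compactness, there is a $\delta>0$ such that the open $\delta$-neighborhoods of these sets have the same nerve. There is also an $\varepsilon\in(0,\delta]$ such that, for every $F$, any point within $\varepsilon$ of the sets of all neurons in $W_F$ is within $\delta$ of $q_F$. Replace $A_1,A_2$ by their open $\delta$-neighborhoods, and replace all other sets by their open $\varepsilon$-neighborhoods. The nerve is unchanged, and every resulting codeword satisfies (K1) and (K2). By monotonicity, $\K$ is convex if $A_1\cap A_2=\emptyset$, and $\K^+$ is convex otherwise.

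Suppose that $V=V_1\sqcup V_2$ is a coloring. Each $F\in\FF_1$ meets $V_2$, and each $F\in\FF_2$ meets $V_1$. So we can choose the points $q_F$ with $\sum_{v\in V_2}(q_F)_v$ greater than $1/2$ for $F\in\FF_1$ and less than $1/2$ for $F\in\FF_2$. Then $A_1\cap A_2=\emptyset$.
\end{proof}

\begin{lemma}\label{lem:nosplit}
If the pair is not colorable, then $(\langle x_{a_1}\rangle,\langle x_{a_2}\rangle)$ has no $(m-2)$-splitting.
\end{lemma}

\begin{proof}
Suppose that $\Gamma_1,\Gamma_2$ is one. Partition $V$ so that $M_v\in\Gamma_j$ for all $v\in V_j$. There are $j$ and $F\in\FF_j$ with $F\subseteq V_j$. The link of $t_F$ in $\Gamma_j$, restricted to $W_F$, then contains $W_F\setminus\{w_{F,v}\}$ for every $v\in F$. It does not contain $W_F$, by (K2), because $\Gamma_j$ is generated by codewords and avoids $a_j$. So this link is an $(m-2)$-sphere. By (K1), the pseudo-monomial $x_{t_F}\prod_{w\in W_F}(1-x_w)$ lies in $J_\K$. Lemma~\ref{lem:tor} now contradicts Lemma~\ref{lem:equiv}(2).
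\end{proof}

\begin{lemma}\label{lem:low}
Suppose that the pair is not colorable, and consider a separating system of $\K$.
\begin{enumerate}
\item[(1)] The system has a splitting unless the union of its centers is $\{a_1,a_2\}$.
\item[(2)] If $m\geq3$, the system has an $(m-3)$-splitting in every case.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:nosplit} and Theorem~\ref{thm:main}, $\K$ is not convex. So $\K^+$ is convex by Lemma~\ref{lem:real}.

(1) Every hub of $\K$ is a hub of $\K^+$. Indeed, let $\sigma$ be its center, and suppose that none of its ideals vanishes at $\{a_1,a_2\}$. Then none vanishes at $\sigma\cap\{a_1,a_2\}$. This set has at most one element and is a codeword of $\K$, so it contains $\sigma$.

Unless the centers have union $\{a_1,a_2\}$, the system is therefore separating for $\K^+$, and it has a splitting $\Gamma_j^+$ there. Put $\Gamma_j=\Gamma_j^+\cap\Delta$. Each $\rho\in\Gamma_j\setminus\K$ contains some $t_F$, so it has the same link in $\Gamma_j$ as in $\Gamma_j^+$. By Lemma~\ref{lem:equiv}(3), the $\Gamma_j$ form a splitting for $\K$.

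(2) We may assume that the centers have union $\{a_1,a_2\}$. Then for each $j$ some hub has center $\{a_j\}$. The ideals of that hub equal $S$ or $\langle x_{a_j}\rangle$, and they are not all $S$ because $\emptyset\in\K$. So the system contains both ideals $\langle x_{a_j}\rangle$. Assign to $\langle x_{a_j}\rangle$ the complex $\Gamma_j$ generated by the codewords that omit $a_j$, and assign the void complex to the other terms. These complexes cover $\Delta$. It remains to check Lemma~\ref{lem:equiv}(3) for $\Gamma_j$.

Let $\rho\in\Gamma_j\setminus\K$. Suppose first that $\rho$ lies in no $Z_F$ with $F\in\FF_j$. Then $\Lk_\rho(\Gamma_j)=\Lk_\rho(\Delta)=\Lk_\rho(\Delta(\K^+))$, which is contractible because $\K^+$ is convex.

Now suppose that $\rho\subseteq Z_F$ with $F\in\FF_j$. By (K2), $\{t_F\}\cup W_F\notin\Gamma_j$. So $\rho$ violates (K1), which forces $\rho=\{t_F\}$. Its link in $\Gamma_j$ is the union of the $m$ simplices $M_v\setminus\{t_F\}$, $v\in F$. Those with $v\ne u$ share the vertex $w_{F,u}$, but no vertex lies in all $m$ of them. The link is thus homotopy equivalent to an $(m-2)$-sphere, and so it is $(m-3)$-acyclic.
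\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
A colorable pair gives a convex code by Lemma~\ref{lem:real}. A convex code has $s=\infty$ by Theorem~\ref{thm:main}. If $s(\K)=\infty$, the pair is colorable by Lemma~\ref{lem:nosplit}. This proves the equivalences.

For a non-colorable pair, let $V=X\sqcup Y$ with $|X|=m$ and $|Y|=2m-2$. Let $\FF_1$ consist of the $m$-subsets that meet both $X$ and $Y$, and let $\FF_2$ consist of the other $m$-subsets. If $V_2$ contains no member of $\FF_2$, then $|V_1\cap X|\ge1$ and $|V_1\cap Y|\ge m-1$. So $V_1$ contains a member of $\FF_1$.

Now fix any non-colorable pair. Part (a) follows from Lemmas~\ref{lem:nosplit} and~\ref{lem:low}(2).

(b) Let $\rho$ be a nonempty face of $\Delta$. The code $\Tk(\rho)\cup\{\emptyset\}$ is the minor of $\K^+$ defined by $\alpha_i=\rho\cup\{i\}$, where we omit $i=a_2$ if $\rho=\{a_1\}$ and omit $i=a_1$ if $\rho=\{a_2\}$. Hence it is convex. For a minor $f(\K)$ and a nonempty face $\beta$ of it, the corresponding code is $f(\Tk(\alpha(\beta))\cup\{\emptyset\})$, which is again convex. A local obstruction $(\beta,\tau)$ of the minor would also be one of this convex code, so there is none.

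(c) Suppose that a minor $\D$ has a combinatorial wheel or is a sunflower code. By (b), Proposition~\ref{prop:local} and Lemma~\ref{lem:equiv}, all nonempty trunks of $\D$ are connected. Section~\ref{sec:earlier} therefore provides a system $(\aa_1,\aa_2,\langle x_\tau\rangle)$ with no splitting, in which $(\aa_1,\aa_2)$ is a hub. Neither $\aa_1$ nor $\aa_2$ vanishes on all of $\Tk(\tau)$. For $\C_m$ this is clear, and for wheels it holds because $E$ is disconnected while $\Tk(\tau)$ is not.

By Lemma~\ref{lem:pull}, the pullback of this system has no splitting. By Lemma~\ref{lem:low}(1), its two centers are $\{a_1\}$ and $\{a_2\}$. Say the hub has center $\{a_1\}$. Then one of its two ideals is $\langle x_{a_1}\rangle$, which vanishes on all of $\Tk(\{a_2\})$. So $\aa_1$ or $\aa_2$ vanishes on all of $\Tk(\tau)$, a contradiction.

Finally, if $m\ge3$, then every minor $\D$ has $s(\D)\ge s(\K)\geq1$ by Theorem~\ref{thm:earlier}(a). So $\D$ is neither $\mathcal R$ nor $\mathcal T$.
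\end{proof}

\end{document}
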